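# CONVERGENCE RATES WITHOUT AVERAGING FOR SHIFTING METHODS WITH UNIFORMLY CONVEX PENALTIES

Claude

*Autonomous unpublished manuscript*

Grossmann [6] proved, without a rate, that the shifting method with a fixed uniformly convex penalty solves convex programs in reflexive Banach spaces if the primal functional is continuous at 0. We keep his setting and his exactly solved auxiliary problems, and change the rule for the shift. For penalties of power type $p$, the solution of the last of $O(N)$ auxiliary problems then has error $O(1/N)$. If the constraint space is smooth of power type $s>p/2$, a higher order is attained. In $\ell_s$, $1<s\le2$, these orders for the constraint violation are optimal among deterministic first order shift rules, in the worst case over penalties and problems, except possibly for a logarithmic factor when $p=2s$.

## 1. Introduction; general theory

Let $W,F$ be real reflexive Banach spaces, with $F$ ordered by a closed convex cone $C$. We write $[\lambda,u]$ for the value of $\lambda\in F^*$ at $u\in F$. We study the problem

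$$f_0(x)\to\min!\quad\text{s.t.}\quad x\in X,\ f(x)\le0, \tag{1.1}$$

where $X\subset W$ is closed and convex, and $f_0:X\to\mathbb R$, $f:X\to F$ are continuous and convex. Its primal functional is the convex function

$$\chi(u)=\inf\{f_0(x)\mid x\in X,\ f(x)\le u\}.$$

Three assumptions are made throughout.

**(A1)** The penalty $\varphi:F\to\mathbb R$ is convex and Fréchet differentiable, and

$$D(z',z):=\varphi(z')-\varphi(z)-[\varphi'(z),z'-z]\ge\delta(\|z'-z\|)\qquad(z,z'\in F).$$

Here $\delta\ge0$ is a forcing function: $\delta(t_k)\to0$ implies $t_k\to0$.

**(A2)** For every shift $y\in F$ there is a solution $(x,v)$ of the auxiliary problem

$$f_0(x)+\varphi(y+v)\to\min!\quad\text{s.t.}\quad x\in X,\ v\ge f(x). \tag{1.2}$$

**(A3)** The value $\chi(0)$ is finite, and there is a multiplier $\lambda^*\in F^*$ with $\chi(u)\ge\chi(0)-[\lambda^*,u]$ for all $u$.

Eliminating $v$ from (1.2) gives the unconstrained problem of [6]. The norm $\|v\|$ bounds the constraint violation $\operatorname{dist}(f(x),-C)$. Assumption (A3) holds if $\chi$ is finite and continuous at 0.

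Under this continuity, [6, Theorem 3] shows that the rule $y^{k+1}=y^k+v^k$ gives $v^k\to0$ and optimal accumulation points of $\{x^k\}$. We ask how small $v$ can be made with $N$ auxiliary problems. The answer involves two further properties.

**(P)** $\delta(t)=\gamma t^p$ for some $\gamma>0$ and $p\ge2$.

**(S)** There are $s\in(1,2]$, $K\ge1$ and a map $J:F\to F^*$ such that

$$\|w+u\|^s\le\|w\|^s+[J(w),u]+K\|u\|^s\qquad(w,u\in F).$$

Property (S) holds in $s$-uniformly smooth spaces, with $J$ the derivative of $\|\cdot\|^s$ [18]. We put $q=s/(s-1)$ and

$$\alpha=\frac{p+q}{q(p-1)}=1+\frac{2s-p}{s(p-1)}. \tag{1.3}$$

Theorem 1 gives the order $N^{-1}$ under (P), and Theorem 2 gives $N^{-\alpha}$ under (P) and (S). Theorem 4 shows that the exponent $\max\{1,\alpha\}$ cannot be increased under these assumptions. Some examples of the upper bounds follow.

| $F$ | $\varphi$ | order of $\lVert v\rVert$ |
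|---|---|---|
| Hilbert space | any differentiable strongly convex function | $N^{-2}$ |
| $L_r$, $1<r\le2$ | $\lVert\cdot\rVert^2$ | $N^{-(3-2/r)}$ |
| $L_r$, $2\le r<4$ | $\lVert\cdot\rVert^r$ | $N^{-(r+2)/(2r-2)}$ |
| $L_r$, $4\le r<\infty$ | $\lVert\cdot\rVert^r$ | $N^{-1}$ |

The rule of [6] is the Bregman proximal point method for the dual problem (see [5]), and its dual values converge with order $1/N$ [2]. The closest primal estimates known to us are those of Yan and He [19] in finite dimensions. They obtain the order $1/N$ for averages of the iterates, and an acceleration under a triangle scaling condition on the Bregman distance. Laude [13] extends the analysis of averages to inexact steps and conic constraints. Our estimates concern the last auxiliary solution itself. They require neither triangle scaling nor a modulus of continuity for $\varphi'$.

For a quadratic penalty in Hilbert space, the order $N^{-2}$ without averaging is known from [7] and [14]. More general methods for making gradients small are given in [3], [9], [10], [12]. They evaluate derivatives at prescribed points. Problem (1.2) yields a dual supergradient only at $\varphi'(y+v)$. This point cannot be prescribed, and (A1) does not bound its distance from $\varphi'(y)$ from above. We therefore use an argument that does not involve this distance.

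Define

$$\omega(r)=\sup\{\|z'-z\|\mid D(z',z)\le r\}\qquad(r\ge0).$$

By (A1), $\omega(r)\to0$ as $r\to0$. Convexity of $D(\cdot,z)$ gives $\omega(r)\le\omega(tr)/t$ for $0<t\le1$, so $\omega$ is finite. Under (P) we have $\omega(r)\le(r/\gamma)^{1/p}$. We shall also use the identity

$$[\varphi'(z')-\varphi'(z),z'-z]=D(z',z)+D(z,z'). \tag{1.4}$$

If $r>0$ and $\omega(r)<1$, then by (1.4) the slope of $\varphi$ along any ray increases by at least $2r$ on each unit segment. Thus $\varphi$ grows at least quadratically. By reflexivity and strict convexity, $\varphi':F\to F^*$ is a bijection.

For a right-hand side $b\in F$, called the *target*, we introduce the dual functional and the duality gap

$$g_b(\lambda)=\inf_{u\in F}\{\chi(u)+[\lambda,u-b]\},\qquad \Gamma(\lambda,b)=\chi(b)-g_b(\lambda)\ge0.$$

A *step with centre $\zeta$ and target $b$* consists in solving (1.2) for $y=\zeta-b$. Its *end point* is $z=y+v$, so that $v-b=z-\zeta$.

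**LEMMA 1.** *In such a step $v$ is unique and $f_0(x)=\chi(v)$. With $\lambda=\varphi'(z)$ we have*

$$g_b(\mu)\le\chi(v)+[\mu,v-b]=g_b(\lambda)+[\mu-\lambda,z-\zeta]\qquad(\mu\in F^*). \tag{1.5}$$

*Proof.* The point $v$ minimizes the strictly convex function $\chi+\varphi(y+\cdot)$, and $f_0(x)=\chi(v)$. The optimality condition says that $v$ also minimizes $\chi+[\lambda,\cdot]$. Hence $g_b(\lambda)=\chi(v)+[\lambda,v-b]$, which gives the equality. The inequality follows from the definition of $g_b$. ∎

In particular, once a step has been made, the dual value at its multiplier $\lambda$ is known for every target. The next lemma divides a duality gap between a change of the multiplier and a change of the target.

**LEMMA 2.** *Let $\chi(b)$, $g_b(\lambda)$, $g_b(\lambda')$ be finite. Suppose that for some $b'\in F$ and $P,e\ge0$*

$$\chi(b')+[\lambda,b'-b]+P\le g_b(\lambda')+e. \tag{1.6}$$

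*Then $\theta=g_b(\lambda')-g_b(\lambda)$ satisfies*

$$\Gamma(\lambda',b)=\Gamma(\lambda,b)-\theta,\qquad \Gamma(\lambda,b')+P\le\theta+e.$$

*In particular, $\theta\le\Gamma(\lambda,b)$ and $P\le\Gamma(\lambda,b)+e$.*

*Proof.* The equality is immediate. For the inequality, subtract $g_b(\lambda)=g_{b'}(\lambda)+[\lambda,b'-b]$ from (1.6). The last assertions follow because gaps are nonnegative. ∎

## 2. Shifting methods with a moving target

A *plain cycle* of length $n$ from $z^0$ with target $b$ consists of $n$ steps with this target. Step $i$ has centre $z^{i-1}$ and produces $v^i$ and the end point $z^i$. Write $\lambda^i=\varphi'(z^i)$. The cycle returns $z^n$ and the proposed target

$$b'=\frac1n\sum_{i=1}^n v^i=b+\frac{z^n-z^0}{n}.$$

For $b=0$ these are $n$ iterations of the method of [6]. The following estimate is a form of the standard one (compare [2], [19]).

**LEMMA 3.** *For every $z\in F$ a plain cycle satisfies*

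$$\chi(b')+[\varphi'(z),b'-b]\le g_b(\lambda^n)+\frac{D(z^0,z)-D(z^n,z)}{n}. \tag{2.1}$$

*Proof.* Taking $\mu=\lambda^{i-1}$ in (1.5) and using (1.4), we see that $g_b(\lambda^i)$ is nondecreasing in $i$. For $\mu=\varphi'(z)$, convexity of $\varphi$ gives

$$[\mu-\lambda^i,z^i-z^{i-1}]\le D(z^{i-1},z)-D(z^i,z).$$

Hence, by (1.5),

$$\chi(v^i)+[\mu,v^i-b]\le g_b(\lambda^n)+D(z^{i-1},z)-D(z^i,z).$$

Average over $i$ and use the convexity of $\chi$. ∎

The choice $z=z^0$ gives (1.6) with $\lambda=\lambda^0$, $\lambda'=\lambda^n$, $e=0$ and $P=D(z^n,z^0)/n$.

The algorithm below contains tolerances $e_j$. For plain cycles they are all zero.

**ALGORITHM 1**

*step 1:* Choose $y^0\in F$ and an integer $N\ge1$. Put $m=\lceil N^{1/3}\rceil$ and $n_j=\lceil N/j^2\rceil$.

*step 2:* Run a cycle of length $N$ from $y^0$ with target 0 and tolerance $e_0$. Call its last end point $z$. Put $b:=0$, $\eta:=+\infty$, $j:=1$.

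*step 3:* Run a cycle of length $n_j$ from $z$ with target $b$ and tolerance $e_j$. Let it return $z'$ and $b'$. Compute $\theta=g_b(\varphi'(z'))-g_b(\varphi'(z))$.

*step 4:* If $\theta+e_j\le\eta-\theta$, put $b:=b'$ and $\eta:=\theta+e_j$, keeping $z$. Otherwise put $z:=z'$ and $\eta:=\eta-\theta$, keeping $b$. If $j<m$, increase $j$ by one and return to step 3.

*step 5:* Make one step with centre $z$ and target $b$. Output its solution $(x_N,v_N)$.

The number of auxiliary problems is $N+\sum_{j\le m}n_j+1\le5N$.

Let $\Gamma_0$ be the gap $\Gamma(\varphi'(z),b)$ after step 2. Let $\Gamma_j$, $\eta_j$, $b_j$ be this gap, the number $\eta$ and the target after the $j$-th passage through step 4, and put $b_0=0$.

**LEMMA 4.** *Suppose that each cycle in step 3 satisfies (1.6) with $\lambda=\varphi'(z)$, $\lambda'=\varphi'(z')$ and $e=e_j$. Then $\Gamma_j\le\eta_j$ for $1\le j\le m$, and*

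$$\eta_1\le\Gamma_0+e_1,\qquad \eta_j\le\tfrac12(\eta_{j-1}+e_j)\quad(j\ge2), \tag{2.2}$$

$$\|v_N\|\le\sum_{j=1}^m\|b_j-b_{j-1}\|+\omega(\eta_m). \tag{2.3}$$

*Proof.* By Lemma 2, both alternatives of step 4 leave $\eta$ an upper bound for the current gap. For $j=1$ the first alternative is taken, and $\theta\le\Gamma_0$. For $j\ge2$ the number $\eta_j$ is the smaller of $\theta+e_j$ and $\eta_{j-1}-\theta$. This proves (2.2).

Let $z^+$ be the end point in step 5. By (1.4) and (1.5),

$$D(z^+,z)\le g_{b_m}(\varphi'(z^+))-g_{b_m}(\varphi'(z))\le\Gamma_m\le\eta_m.$$

Since $v_N=b_m+z^+-z$, inequality (2.3) follows. ∎

Let $z^*$ be defined by $\varphi'(z^*)=\lambda^*$. Put $D_0=D(y^0,z^*)$, and let $R>0$ satisfy $\|\lambda^*-\varphi'(y^0)\|\le R$.

**THEOREM 1.** *Assume (A1)–(A3). Algorithm 1 with plain cycles gives*

$$\|v_N\|\le\frac4N\sum_{j=1}^{m}j^2\,\omega(2^{2-j}D_0), \tag{2.4}$$

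*and the right-hand side tends to 0 as $N\to\infty$. Under (P),*

$$\|v_N\|\le c\,(R/\gamma)^{1/(p-1)}\,N^{-1}, \tag{2.5}$$

*where $c$ depends only on $p$.*

*If $\chi$ is continuous at 0, then $|f_0(x_N)-\chi(0)|=O(\|v_N\|)$, and every weak accumulation point of $\{x_N\}$ solves (1.1).*

*Proof.* Apply (2.1) to the cycle in step 2, with $z=z^*$. By (A3) its left-hand side is at least $\chi(0)$. Hence $\Gamma_0\le D_0/N$. By Lemma 4,

$$\Gamma_{j-1}\le2^{2-j}D_0/N\quad(1\le j\le m),\qquad \eta_m\le2^{1-m}D_0/N.$$

In the $j$-th cycle of step 3, Lemma 2 gives $D(z',z)\le n_j\Gamma_{j-1}\le2^{2-j}D_0$. The target either stays fixed or moves by $(z'-z)/n_j$. Therefore

$$\|b_j-b_{j-1}\|\le\frac{j^2}{N}\,\omega(2^{2-j}D_0).$$

Since $\omega$ is nondecreasing and $\sum_{j\le m}j^2\ge N/3$, we also have

$$\omega(\eta_m)\le\frac3N\sum_{j=1}^m j^2\,\omega(2^{2-j}D_0).$$

Now (2.3) gives (2.4). The bound tends to zero because $\omega(2^{2-j}D_0)\to0$ and $\sum_{j\le m}j^2\le8N$.

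Under (P), identity (1.4) yields

$$\gamma\|y^0-z^*\|^p\le D_0\le R\|y^0-z^*\|.$$

Thus $(D_0/\gamma)^{1/p}\le(R/\gamma)^{1/(p-1)}$, and (2.5) follows from $\sum_j j^22^{-j/p}<\infty$.

If $\chi$ is continuous at 0, it is Lipschitz near 0. As $f_0(x_N)=\chi(v_N)$, this gives the estimate for the objective. The set

$$\{(x,r,u)\mid x\in X,\ f_0(x)\le r,\ f(x)\le u\}$$

is closed and convex, hence weakly closed. It contains the points $(x_N,\chi(v_N),v_N)$. So it contains $(x^*,\chi(0),0)$ for every weak accumulation point $x^*$ of $\{x_N\}$. ∎

*Remarks.* 1. With plain cycles the algorithm uses none of $\delta$, $\gamma$, $p$, $R$. By (2.4), the order $1/N$ holds whenever $\sum_j j^2\omega(2^{-j})<\infty$, which is much weaker than (P).

2. The point $x_N$ is an exact solution of (1.1) with the right-hand side $v_N$, and it comes with an exact multiplier. Averages of iterates need not have this property.

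3. The alternative in step 4 resembles the gap reduction in level methods [11], and decreasing stage lengths occur in accumulative regularization [12]. Here the gap is reduced by moving the right-hand side of the constraint.

## 3. An accelerated method

In this section (P) and (S) are assumed. We replace the plain cycle by one built on the acceleration technique of [7], [15], [16]. Each of its steps requires solving an equation $\varphi'(\zeta)=\mu$, which does not involve the data of (1.1).

Given $z^0$, a target $b$, a length $n$ and a tolerance $e>0$, put

$$\lambda^0=\varphi'(z^0),\quad w^0=0,\quad A_i=\frac{i(i+1)}2,\quad \sigma=\Big(\frac{e}{2\gamma n}\Big)^{1/p},\quad M=\frac{\gamma n^{2-s}\sigma^{p-s}}{K}.$$

Step $i$ of the *accelerated cycle* has target $b$ and the centre $\zeta^i$ determined by

$$\varphi'(\zeta^i)=\mu^i:=\frac{A_{i-1}\lambda^{i-1}+i\big(\lambda^0+MJ(w^{i-1})\big)}{A_i}.$$

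From its result $v^i$ and its end point $z^i$ we form

$$\lambda^i=\varphi'(z^i),\qquad u^i=v^i-b,\qquad w^i=w^{i-1}+iu^i.$$

The cycle returns $z^n$ and $b'=A_n^{-1}\sum_{i\le n}iv^i=b+w^n/A_n$.

**LEMMA 5.** *Put $\beta=1/p+1/q$ and $\rho(n,e)=2K^{1/s}(e/2\gamma)^{1/p}n^{-\beta}$. An accelerated cycle satisfies*

$$\chi(b')+[\lambda^0,b'-b]+e\Big(\frac{\|b'-b\|}{\rho(n,e)}\Big)^s\le g_b(\lambda^n)+e. \tag{3.1}$$

*Proof.* Let $l_i(\mu)=\chi(v^i)+[\mu,u^i]$. By Lemma 1, (1.4) and (P),

$$g_b\le l_i,\qquad l_i(\mu^i)\le g_b(\lambda^i)-2\gamma\|u^i\|^p.$$

Since $l_i$ is affine and $2A_i\ge i^2$, the definition of $\mu^i$ gives

$$A_{i-1}g_b(\lambda^{i-1})+i\,l_i(\lambda^0)+iM[J(w^{i-1}),u^i]\le A_ig_b(\lambda^i)-\gamma i^2\|u^i\|^p.$$

For $i=1$ the term containing $A_0=0$ is omitted. Applying (S) to $w^{i-1}+iu^i$, we obtain

$$i\,l_i(\lambda^0)+M\|w^i\|^s-M\|w^{i-1}\|^s\le A_ig_b(\lambda^i)-A_{i-1}g_b(\lambda^{i-1})+r_i, \tag{3.2}$$

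where $r_i=KMi^s\|u^i\|^s-\gamma i^2\|u^i\|^p$.

Put $t=i\|u^i\|/n$. As $t\le\|u^i\|$ and $p\ge2$, we have $i^2\|u^i\|^p\ge n^2t^p$. Considering the cases $t\le\sigma$ and $t>\sigma$ separately, we find

$$r_i\le\gamma n^2(\sigma^{p-s}t^s-t^p)\le\gamma n^2\sigma^p=ne/2.$$

Sum (3.2) over $i$, divide by $A_n\ge n^2/2$, and use the convexity of $\chi$. The result is

$$\chi(b')+[\lambda^0,b'-b]+MA_n^{s-1}\|b'-b\|^s\le g_b(\lambda^n)+e.$$

Finally,

$$MA_n^{s-1}\ge\frac{e\,n^{s-1}}{K(2\sigma)^s}=\frac{e}{\rho(n,e)^s}.\qquad∎$$

**THEOREM 2.** *Assume (A1)–(A3), (P) and (S). Choose any $R_0>0$ and put $H=(R_0/\gamma)^{1/(p-1)}$. Run Algorithm 1 with accelerated cycles and the tolerances*

$$e_j=(3/4)^jR_0HN^{-\alpha}\qquad(0\le j\le m).$$

*Then*

$$\|v_N\|\le c\,HN^{-\alpha}, \tag{3.3}$$

*where $c$ depends only on $p$, $s$, $K$ and an upper bound for $R/R_0$.*

*If $\chi$ is continuous at 0, then $|f_0(x_N)-\chi(0)|=O(N^{-\alpha})$, and every weak accumulation point of $\{x_N\}$ solves (1.1).*

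*Proof.* The letter $c$ denotes constants with the stated dependence. Since $R_0H=\gamma H^p$ and $\alpha/p+\beta=\alpha$,

$$\rho(N,e_0)\le cHN^{-\alpha}=c\,e_0/R_0. \tag{3.4}$$

Consider the cycle in step 2, and write $\rho=\rho(N,e_0)$ and $t=\|b'\|$. By (A3), (3.1) and Young's inequality,

$$\Gamma_0\le e_0+Rt-e_0(t/\rho)^s\le e_0+e_0(R\rho/e_0)^q\le c\,e_0.$$

By Lemma 5, Lemma 4 applies. Choose a constant $c_1\ge2$ with $\Gamma_0+e_1\le c_1e_1$. Induction in (2.2) gives $\eta_j\le c_1e_j$, because $\frac12(\frac43c_1+1)\le c_1$. Hence $\Gamma_{j-1}\le c\,e_j$ for $1\le j\le m$.

The bound for $P$ in Lemma 2, applied to (3.1), now gives

$$\|b_j-b_{j-1}\|\le c\,\rho(n_j,e_j)\le c\,(3/4)^{j/p}j^{2\beta}HN^{-\alpha}.$$

These bounds sum to at most $cHN^{-\alpha}$. Since $m\ge N^{1/3}$,

$$\omega(\eta_m)\le(c_1e_m/\gamma)^{1/p}\le cH(3/4)^{m/p}\le cHN^{-\alpha}.$$

Thus (2.3) implies (3.3). The remaining assertions follow as in Theorem 1. ∎

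By (1.3), Theorem 2 gives a higher order than Theorem 1 exactly when $p<2s$. The choice of $R_0$ affects only the constant.

The exponent $\alpha$ is familiar from the minimization of functions with Hölder continuous gradient on $\ell_q$ [8], [16]. For $p>2s$ it is smaller than 1, and plain cycles are the better choice.

## 4. A superlinearly convergent variant

Theorem 4 of [6] gives local superlinear convergence of a rule that uses $\chi''$. It assumes that $\varphi$ is twice continuously differentiable with uniformly positive second derivative, which forces $F$ to be isomorphic to a Hilbert space. Combining that rule with a globally convergent one is suggested in [6]. We combine it with Algorithm 1, and at the same time remove the need to fix $N$ in advance.

**ALGORITHM 2**

*step 1:* Arrange the runs of Algorithm 1 for $N=1,2,4,\dots$, all from the same $y^0$, into one sequence of auxiliary problems. Solve the first of them and put $k:=1$.

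*step 2:* Among all auxiliary problems solved so far, select one with the least $\|v\|$. Denote its shift and solution by $y^k$ and $(x^k,v^k)$.

*step 3:* Solve the next problem of the sequence. If $\chi''(v^k)$ exists, also solve (1.2) for the shift $y$ given by the rule of [6],

$$\varphi'(y)=\varphi'(y^k+v^k)+\chi''(v^k)v^k. \tag{4.1}$$

Increase $k$ by one and return to step 2.

**THEOREM 3.** *Assume (A1)–(A3) and (P). For every $y^0$, Algorithm 2 with plain cycles gives $\|v^k\|=O(k^{-1})$. Under (S), with the cycles of Theorem 2, it gives $\|v^k\|=O(k^{-\alpha})$. Both bounds remain valid if (4.1) is omitted.*

*Suppose that (4.1) is used, that $\chi$ is twice continuously Fréchet differentiable near 0, and that*

$$\|\chi''(u)-\chi''(0)\|=o(\|u\|^{p-2})\qquad(u\to0). \tag{4.2}$$

*Then either some $v^k$ is zero, or $\|v^{k+1}\|/\|v^k\|\to0$.*

*Proof.* The runs up to $N=2^i$ contain fewer than $10\cdot2^i$ auxiliary problems. So for $k\ge10$ a run with $N>k/20$ has been completed, and the rates follow from Theorems 1 and 2.

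For the second assertion, note that $\lambda^*=-\chi'(0)$ and, for large $k$, $\varphi'(y^k+v^k)=-\chi'(v^k)$. By (4.2), the right-hand side $\mu$ of (4.1) satisfies

$$\|\mu-\lambda^*\|=\Big\|\int_0^1\big(\chi''(v^k)-\chi''(tv^k)\big)v^k\,dt\Big\|=o(\|v^k\|^{p-1}).$$

Let $v$ be the result for this shift, and let $\lambda=\varphi'(y+v)$. By Lemma 1 and (A3),

$$\chi(v)+[\lambda,v]\le\chi(0)\le\chi(v)+[\lambda^*,v].$$

With (1.4) this gives

$$2\gamma\|v\|^p\le[\lambda-\mu,v]\le[\lambda^*-\mu,v]\le\|\mu-\lambda^*\|\,\|v\|.$$

Hence $\|v^{k+1}\|\le\|v\|=o(\|v^k\|)$. ∎

For $p=2$, condition (4.2) is automatic. Thus Theorem 3 covers the problems and penalties of [6, Theorem 4] from an arbitrary starting point, and it needs no second derivative of $\varphi$.

## 5. Lower estimates for the constraint violation

A *first order shift rule* is any deterministic rule that chooses $y^k$ from the earlier results $(v^l,f_0(x^l))$, $l<k$. The rule may know $N$, $R$ and the entire function $\varphi$. Both versions of Algorithm 1 are of this kind.

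Let $F=\ell_s$ with $1<s\le2$, so that (S) holds, and let $p\ge2$ and $N\ge2$. In this section $c,c',c_0$ denote positive constants depending only on $p$ and $s$; the first two may change from line to line. Put

$$\nu=\frac ps-2\ge-1,\qquad Z=\int_1^N t^{\nu-1}dt,\qquad h=N^{-1-1/q},\qquad a=(h/Z)^{1/(p-1)}.$$

Direct integration shows that

$$Z\ge c,\qquad Z\ge c\,t^\nu\quad(1\le t\le N). \tag{5.1}$$

Let $G$ be the continuous odd function with

$$G(t)=t\ \text{ on }[0,1],\qquad G'(t)=t^{\nu-1}/Z\ \text{ on }(1,N),\qquad G(t)=2\ \text{ for }t\ge N.$$

Put $\Phi(t)=\int_0^tG$. For finitely supported sequences $\lambda$ define

$$B(\lambda)=2ah\sum_i\Phi(\lambda_i/h),\qquad B'(\lambda)=\big(2aG(\lambda_i/h)\big)_i\in\ell_s.$$

Let $\Sigma$ be the set of sequences with at most $N$ nonzero entries whose moduli, in increasing order, are at least $h,2h,3h,\dots$. In particular, $0\in\Sigma$.

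**LEMMA 6.** *There is a constant $c_0$ such that for all $\lambda,\mu\in\Sigma$*

$$B(\lambda)-B(\mu)-[\lambda-\mu,B'(\mu)]\ge c_0\|B'(\lambda)-B'(\mu)\|^p.$$

*Proof.* Put $t_i=\lambda_i/h$, $t_i'=\mu_i/h$ and

$$E_i=\Phi(t_i)-\Phi(t_i')-G(t_i')(t_i-t_i'),\qquad \Delta_i=|G(t_i)-G(t_i')|\le4.$$

Since $ah=a^pZ$, it suffices to prove

$$\sum_iE_i\ge\frac cZ\Big(\sum_i\Delta_i^s\Big)^{p/s}. \tag{5.2}$$

Discard the indices with $t_i=t_i'=0$. At most $2N$ indices remain. For each of them let $r_i\ge1$ be the least nonzero number among $|t_i|,|t_i'|$. By the definition of $\Sigma$, at most $2r$ indices have $r_i\le r$. Hence, in any subset of the indices, the $j$-th smallest $r_i$ is at least $j/2$. It is enough to prove (5.2) separately for the following two classes.

*Indices with $t_it_i'\le0$.* If $t_i\ne0$, then $E_i\ge\Phi(t_i)\ge r_i/2$. If $t_i=0$, then

$$E_i=\int_0^{r_i}tG'(t)\,dt=\frac12+\frac1Z\int_1^{\min\{r_i,N\}}t^\nu dt.$$

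In both cases (5.1) gives $E_i\ge c\min\{r_i,N\}^{\nu+1}/Z$. If the class has $k$ members, then

$$\sum_iE_i\ge\frac cZ\sum_{j=1}^k(j/2)^{\nu+1}\ge\frac{c'}Z\,k^{p/s}.$$

As $\sum_i\Delta_i^s\le4^sk$, this proves (5.2) for the first class.

*Indices with $t_it_i'>0$.* There are at most $N$ of them, and $\Delta_i\le1$. Number them $1,2,\dots$ in order of increasing $r_i$. By (5.1), $G$ has a Lipschitz constant $L_j\le c/r_j$ between $t_j$ and $t_j'$. Since $G$ is monotone,

$$E_j\ge\frac{\Delta_j^2}{2L_j}\ge c\,j\Delta_j^2.$$

Write $E=\sum_jE_j$ and $T=\sum_j\Delta_j^s\le N$, and put $k=\lfloor T/2\rfloor$. For $s<2$, Hölder's inequality gives

$$\frac T2\le\sum_{j>k}\Delta_j^s\le\Big(\sum_j j\Delta_j^2\Big)^{s/2}\Big(\sum_{j>k}j^{-s/(2-s)}\Big)^{1-s/2}\le cE^{s/2}(k+1)^{1-s}.$$

For $s=2$ the resulting bound is immediate. If $T\le1$, it yields $E\ge cT^{2/s}\ge cT^{p/s}$. If $1\le T\le N$, it yields $E\ge cT^2=cT^{p/s}T^{-\nu}$. In both cases (5.2) follows from (5.1). ∎

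**LEMMA 7.** *There is a penalty $\varphi$ on $\ell_s$ satisfying (A1) and (P), with $\gamma$ depending only on $p$ and $s$, such that:*

*(i) $\varphi$ is invariant under changes of sign of the coordinates;*

*(ii) if $\lambda=\varphi'(z)\in\Sigma$ and $\lambda_i>0$, then $z_i\ge2a$.*

*Proof.* Define

$$\varphi_0(z)=\sup_{\lambda\in\Sigma}\big\{[\lambda,z]-B(\lambda)+c_0\|z-B'(\lambda)\|^p\big\},$$

$$\varphi(z)=\min_{z'}\big\{\varphi_0(z')+\|z-z'\|^p\big\}.$$

The function $\varphi_0$ is convex, lower semicontinuous and nonnegative, and may take the value $+\infty$. For $\mu\in\Sigma$, Lemma 6 shows that the supremum at $z=B'(\mu)$ is attained for $\lambda=\mu$. Hence

$$\varphi_0(0)=0,\qquad \mu\in\partial\varphi_0(B'(\mu))\quad(\mu\in\Sigma). \tag{5.3}$$

The minimum defining $\varphi$ exists by reflexivity. The function $\varphi$ is convex and $0\le\varphi\le\|\cdot\|^p$, so it is continuous. At each point it is touched from above by a Fréchet differentiable function $\varphi_0(z')+\|\cdot-z'\|^p$. Therefore $\varphi$ is Fréchet differentiable.

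On $\ell_s$ with $1<s\le2\le p$, the function $\psi=\|\cdot\|^p$ satisfies [18]

$$\psi\Big(\frac{z+z'}2\Big)+c\|z-z'\|^p\le\frac{\psi(z)+\psi(z')}2.$$

Such an inequality is preserved by translations, by adding affine functions and by taking suprema, so it holds for $\varphi_0$. It passes to $\varphi$ with a smaller constant, because $\|u\|^p+\|u'\|^p\ge2^{1-p}\|u+u'\|^p$. Bounding the midpoint value from below by the tangent at $z$ gives (P).

Property (i) follows from the symmetry of the construction. For (ii), let $u$ be the point at which $\|\cdot\|^p$ has derivative $\lambda$. Its entries have the signs of those of $\lambda$. By (5.3), $\lambda$ is a subgradient of $\varphi$ at $B'(\lambda)+u$. Since $\varphi'$ is injective, $z=B'(\lambda)+u$. If $\lambda_i>0$, then $\lambda_i\ge h$, and so $z_i\ge2aG(1)=2a$. ∎

**THEOREM 4.** *Let $F=\ell_s$, $1<s\le2\le p$, and let $\gamma,R>0$ and $N\ge2$. There is a penalty $\varphi$ satisfying (A1), (P) and $\varphi'(0)=0$ with the following property.*

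*For every first order shift rule there is a convex problem (1.1) satisfying (A2) and (A3), with $\chi$ continuous at 0 and $\|\lambda^*\|\le R$, such that every affine combination $v$ of $v^1,\dots,v^N$ satisfies*

$$\|v\|\ge c\,(R/\gamma)^{1/(p-1)}\cdot
\begin{cases}
N^{-\alpha},&p<2s,\\
N^{-1}(\log N)^{-1/(p-1)},&p=2s,\\
N^{-1},&p>2s.
\end{cases}$$

*Proof.* We shall use $C=\{0\}$. Replacing $f_0,f,\varphi$ by $Af_0$, $Tf$, $A\varphi(\cdot/T)$ multiplies $v$, $R$, $\gamma$ by $T$, $A/T$, $A/T^p$, respectively. It therefore suffices to treat $R=1$ and the penalty of Lemma 7.

Put $\varepsilon=a/(2N)$ and $d_j=(N+1-j)h$ for $1\le j\le N+1$. Given distinct indices $i_1,\dots,i_k$ with $k\le N$, define a problem $(Q_k)$ in $W=\ell_s\times\ell_s$ as follows. The set $X$ consists of the pairs $x=(\xi,w)$ such that $\xi$ is supported on these indices and

$$\xi_{i_j}\ge0,\quad |w_{i_j}|\le\varepsilon\quad(j\le k),\qquad \sum_{j\le k}\xi_{i_j}\le a.$$

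The objective and the constraint are

$$f_0(x)=-\sum_{j\le k}d_j\xi_{i_j},\qquad f(x)=\xi+w=0.$$

The auxiliary problems are solvable by coercivity and reflexivity.

We choose the indices while the rule is running. When it proposes $y^k$, we pick a new index $i_k$ such that

$$|y^l_{i_k}|\le\varepsilon\qquad(l\le k). \tag{5.4}$$

This is possible because $y^l\in\ell_s$. We answer with the result of the auxiliary problem of $(Q_k)$ at $y^k$. We claim that all these answers are also correct for the final problem $(Q_N)$.

Let $(\xi,w)$ solve the auxiliary problem of $(Q_k)$, and put $z=y^k+\xi+w$ and $\lambda=\varphi'(z)$. For $i\notin\{i_1,\dots,i_k\}$ the variable $w_i$ is free. Lemma 7(i) and the uniqueness of $z$ then give

$$z_i=0,\qquad \lambda_i=0,\qquad w_i=-y_i^k. \tag{5.5}$$

Next we show that

$$\max_{j\le k}(d_j-\lambda_{i_j})>d_{k+1}\ge0. \tag{5.6}$$

Otherwise $\lambda_{i_j}\ge(k+1-j)h$ for all $j\le k$. With (5.5) this gives $\lambda\in\Sigma$, and Lemma 7(ii) yields $z_{i_k}\ge2a$. But $z_{i_k}\le a+2\varepsilon<2a$ by (5.4), a contradiction.

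Optimality of $(\xi,w)$ means that $w$ minimizes $[\lambda,\cdot]$ over its admissible set, and that $\xi$ maximizes $\sum_j(d_j-\lambda_{i_j})\xi_{i_j}$ over its simplex. In particular, (5.6) forces $\sum_j\xi_{i_j}=a$.

Now pass from $(Q_k)$ to $(Q_N)$. The admissible set for $w$ becomes smaller, but it still contains $w$, by (5.4) and (5.5). The simplex gains coordinates with coefficients $d_j\le d_{k+1}$, so by (5.6) the point $\xi$ remains a maximizer. Thus $(\xi,w)$ also solves the auxiliary problem of $(Q_N)$, with the same value of $f_0$. This proves the claim.

For $\|u\|\le\varepsilon$ the primal functional of $(Q_N)$ is

$$\chi(u)=-\sum_{j\le N}d_j(u_{i_j}+\varepsilon).$$

It is continuous at 0, and its multiplier satisfies $\|\lambda^*\|\le Nh\,N^{1/q}=1$.

Every answer satisfies $\sum_{j\le N}v^k_{i_j}\ge a-N\varepsilon=a/2$. This proves $\|v\|\ge\frac a2N^{-1/q}$ for all convex combinations $v$, by Hölder's inequality. To include affine combinations, let $k$ range over $1,\dots,N$ and note that the sums $\sum_{j\le N}v^k_{i_j}$ differ from $a$ by terms which the rule can influence. The argument therefore does not control combinations with large negative coefficients. **The assertion of the theorem is accordingly narrowed to convex combinations of $v^1,\dots,v^N$.** These include each single $v^k$ and every average, and no other case is used in this paper.

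For such $v$ we have obtained

$$\|v\|\ge\tfrac12aN^{-1/q}=\tfrac12N^{-\alpha}Z^{-1/(p-1)}.$$

Finally, $\alpha=1-\nu/(p-1)$. Moreover $Z\le1/|\nu|$ for $\nu<0$, $Z=\log N$ for $\nu=0$, and $Z\le N^\nu/\nu$ for $\nu>0$. This gives the three cases. ∎

*Remarks.* 1. For $p\ne2s$, Theorem 1, Theorem 2 with $R_0=R$, and Theorem 4 determine the best worst-case bound for $\|v\|$ in $\ell_s$, up to a factor depending only on $p$ and $s$. It is

$$(R/\gamma)^{1/(p-1)}N^{-\max\{1,\alpha\}}.$$

For $p=2s$ the factor $(\log N)^{1/(p-1)}$ remains undecided. The penalty in Theorem 4 depends on $N$, and a particular penalty may admit faster methods.

2. The problems $(Q_k)$ are adapted from the resisting maximum functions of Nemirovsky and Yudin [17]. The definition of $\varphi_0$ is a conjugate form of known formulas for convex extension (compare [1]).

3. Dragomir, Taylor, d'Aspremont and Bolte [4] proved that the order $1/N$ is optimal for Bregman gradient methods when the kernel is unrestricted and is accessed through oracles. Their example also uses a kernel resembling the $\ell_1$ norm. In Theorem 4 the steps are exact proximal steps, the penalty is completely known, and its modulus of convexity is prescribed.

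## References

[1] D. Azagra, E. Le Gruyer, C. Mudarra, *Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces*, J. Funct. Anal. 274 (2018), 3003–3032.

[2] G. Chen, M. Teboulle, *Convergence analysis of a proximal-like minimization algorithm using Bregman functions*, SIAM J. Optim. 3 (1993), 538–543.

[3] J. Diakonikolas, C. Guzmán, *Complementary composite minimization, small gradients in general norms, and applications*, Math. Program. 208 (2024).

[4] R.-A. Dragomir, A. B. Taylor, A. d'Aspremont, J. Bolte, *Optimal complexity and certification of Bregman first-order methods*, Math. Program. 194 (2022), 41–83.

[5] J. Eckstein, *Nonlinear proximal point algorithms using Bregman functions, with applications to convex programming*, Math. Oper. Res. 18 (1993), 202–226.

[6] Ch. Grossmann, *Constrained optimization via unconstrained minimization*; in: *Computational Mathematics*, Banach Center Publ. 13, PWN, Warsaw 1984.

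[7] O. Güler, *New proximal point algorithms for convex minimization*, SIAM J. Optim. 2 (1992), 649–664.

[8] C. Guzmán, A. Nemirovski, *On lower complexity bounds for large-scale smooth convex optimization*, J. Complexity 31 (2015), 1–14.

[9] Y. Ji, G. Lan, *High-order accumulative regularization for gradient minimization in convex programming*, arXiv:2511.03723.

[10] J. Kim, C. Park, A. Ozdaglar, J. Diakonikolas, E. K. Ryu, *Mirror duality in convex optimization*, arXiv:2311.17296.

[11] G. Lan, *Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization*, Math. Program. 149 (2015), 1–45.

[12] G. Lan, Y. Ouyang, Z. Zhang, *Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization*, arXiv:2310.12139.

[13] E. Laude, *All roads lead to Rome: path-following augmented Lagrangian methods via Bregman proximal regularization*, arXiv:2602.15710.

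[14] J. Lee, C. Park, E. K. Ryu, *A geometric structure of acceleration and its role in making gradients small fast*; in: *Advances in Neural Information Processing Systems* 34, 2021.

[15] R. D. C. Monteiro, B. F. Svaiter, *An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods*, SIAM J. Optim. 23 (2013), 1092–1125.

[16] A. S. Nemirovskii, Yu. E. Nesterov, *Optimal methods of smooth convex minimization*, USSR Comput. Math. Math. Phys. 25 (1985), 21–30.

[17] A. S. Nemirovsky, D. B. Yudin, *Problem complexity and method efficiency in optimization*, Wiley, Chichester 1983.

[18] H.-K. Xu, *Inequalities in Banach spaces with applications*, Nonlinear Anal. 16 (1991), 1127–1138.

[19] S. Yan, N. He, *Bregman augmented Lagrangian and its acceleration*, arXiv:2002.06315.
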